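# Random Fairness Triggers That Survive Retraining, and the Cost of Keeping the Model Frozen

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness trigger is a set of words added to a classifier's input to stop it from using demographic information. The guarantee of Zhang et al. (2022) holds in a limit, for a classifier that is an exact function of two posteriors and has never been trained on triggered inputs. We study triggers without these premises.

First, over a fixed finite vocabulary, we construct a random trigger that is interleaved with the text but drawn without reading it. It preserves any prescribed sum of word embeddings. It hides everything else about every $T$-word text, up to total variation $\varepsilon$, from every classifier, including a retrained one. Its length is $O(T^{1+\gamma}/\varepsilon)$ for any fixed $\gamma>0$, and $T(1/\varepsilon-1)$ words are necessary once two words share an embedding.

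Second, for any known distribution of fixed-length texts, a random prefix and suffix of length linear in $T$ make every classifier nearly as fair as a chosen target, while nearly the target's accuracy remains attainable.

Third, we consider frozen binary classifiers known only to have excess cross-entropy at most $\eta$ at each input length. For disentangled features with hidden Markov demographic text, under regularity conditions and for $1\ll\log(1/\eta)\ll T$, guaranteeing near-optimal fair accuracy takes $\Theta(T^2/\log(1/\eta))$ trigger words. For independent words we find the leading constant.

## 1 Introduction

Text classifiers learn to associate labels with demographic cues. A toxicity detector, for instance, may flag a harmless comment because it names a religion. Zhang et al. [1] proposed to repair such models from the input side. They append one learned string, the *fairness trigger*, to all inputs and leave the weights alone. Their explanation is that the trigger supplies false demographic evidence, which overwhelms the true evidence.

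This explanation rests on two premises about the classifier. It must be an exact function of the label posterior and the demographic posterior, even on inputs that almost never occur in training. It must also never have been trained on triggered inputs, since it could then learn to discount the trigger. A learned network need not satisfy the first premise, and a deployed model that is updated on its own traffic violates the second. We therefore ask: *Can words chosen without reading the input hide its demographic content from every classifier? How many are needed, and what does it cost to keep the model frozen?*

In this paper we give three answers.

- **A random trigger survives retraining at near-linear length** (Thm. 1). Fix a finite vocabulary and an additive statistic, such as a debiased bag-of-words embedding. Inserting $O(T^{1+\gamma}/\varepsilon)$ random words leaves that statistic readable and hides everything else, including word order, up to $\varepsilon$. Nothing is assumed about the data or the classifier. The exponent of $T$ cannot in general go below one. Independent filler words would need length of order $T^2$.
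- **Triggers reach the optimal fairness–accuracy trade-off** (Thm. 2). If the distribution of fixed-length texts is known, a random prefix and suffix of linear length enforce any attainable fairness level on all classifiers, up to $O(\varepsilon)$. A retrained classifier can still reach the corresponding optimal accuracy, up to $\varepsilon$. Features may be arbitrarily entangled.
- **Freezing the model costs a quadratic length** (Thm. 3). We use a hidden Markov extension of the disentangled model of [1] with binary labels, and assume only that the classifier has excess loss at most $\eta$ at each length. Under regularity conditions and for $1\ll\log(1/\eta)\ll T$, the length needed to guarantee fairness and near-optimal accuracy is $\Theta(T^2/\log(1/\eta))$. A constant trigger chosen without access to the model attains this bound.

In this last model, for fixed $\eta$, a classifier that has never seen the trigger is thus the more expensive case. Our results are theoretical and concern text.

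## 2 Related Work

**Fairness in ML.** Equalized odds is due to Hardt et al. [2]. Optimal fair classifiers can be obtained by post-processing label and group posteriors [3], and these posteriors can be elicited from a closed model by prompting [4]. Fair representations [5] and concept erasure [6, 7] constrain downstream models by transforming each input. Guarantees against linear readers need not extend to other readers [8]. FairNVT [9] injects noise into a learned sensitive representation. All these methods compute on the input or on the model's response to it. A trigger is chosen without seeing either, and it leaves every input word in place. Thm. 1 gives a worst-case form of the counterfactual token fairness of [10].

**Model reprogramming.** Reprogramming was introduced in [11]. Existing theory covers random networks [12], and estimation and approximation errors for a given source model [13]. Prompts have been analyzed as evidence about a latent variable in mixtures of hidden Markov models [14]. The closest work is [1], from which we take the problem and the generative model of Section 3.4. To our knowledge, earlier work gives neither a fairness trigger that withstands retraining nor the length required when only the classifier's loss is known.

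**Hiding among dummies.** Hiding a message among filler symbols goes back to the Cardan grille, and reappears in chaffing [15] and in the privacy blanket of the shuffle model [16]. Lemma 1 and Thm. 2 apply that idea directly. Revealing one function of an input and nothing else is the goal of randomized encodings [17]. For a fixed cover source, the square-root law [18, 19] says that about $\sqrt n$ of $n$ symbols can be altered undetectably. Thm. 3 uses the change-of-measure calculations behind that law. Thm. 1 goes below it by designing the cover recursively, which is our main technical contribution.

## 3 Fairness Reprogramming of Arbitrary Classifiers

Upper-case $X,Y,Z$ denote the input, label and group. $\mathrm{TV}$ denotes the total variation distance between laws.

### 3.1 Problem Formulation

The input is a text of at most $T\ge2$ words from a finite vocabulary $\Sigma$ with $|\Sigma|\ge2$. There are $L$ labels and $K\ge 2$ groups, and each pair $(y,z)$ has positive probability. For a prediction or representation $\hat Y$, the equalized odds gap is

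$$\mathrm{gap}(\hat Y)=\max_{y,z,z'}\mathrm{TV}\big(\mathrm{law}(\hat Y\mid y,z),\ \mathrm{law}(\hat Y\mid y,z')\big).$$

Dropping the conditioning on $y$ gives the demographic parity gap. Section 3.3 applies to both criteria, and Section 3.4 to equalized odds. We write $\mathrm{err}(\hat Y)=P(\hat Y\ne Y)$.

### 3.2 Modifying the Input Features

A *trigger* is a list of strings $\delta=(\delta_0,\dots,\delta_T)$. It acts by

$$\delta(x)=\delta_0\,x_1\,\delta_1\,x_2\cdots x_T\,\delta_T,$$

where $x_t$ is empty beyond the end of the text. Its *length* is the number of inserted words. A *suffix* trigger, as in [1], uses only $\delta_T$. A *border* trigger uses only $\delta_0$ and $\delta_T$. For a classifier that ignores word order, every trigger is equivalent to a suffix.

A constant trigger is an injective map, so retraining can undo it. A *random trigger* $\Delta$ is drawn afresh for each input, independently of that input. Its law is public, and its length is the maximum over its realizations.

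### 3.3 Triggers That Survive Retraining

An *additive statistic* is a map $\Phi(x)=\sum_t\phi(x_t)$, where $\phi$ sends words to an abelian group.

**Theorem 1.** *For every $\gamma>0$ there is $C=C(|\Sigma|,\gamma)$ with the following property. For every additive statistic $\Phi$, every $T$ and every $\varepsilon\in(0,1)$, there are a random trigger $\Delta$ of length at most $CT^{1+\gamma}/\varepsilon$, a group element $g_0$ and laws $(Q_g)$ such that, for all texts $x$ of at most $T$ words:*

1. *$\Phi(\Delta(x))=\Phi(x)+g_0$ always;*
2. *$\mathrm{TV}(\Delta(x),Q_{\Phi(x)})\le\varepsilon/2$.*

*Conversely, if $\phi$ agrees on two distinct words, every random trigger satisfying part 2 has length at least $T(1/\varepsilon-1)$.*

By part 2, no classifier can distinguish two texts with the same statistic with advantage above $\varepsilon$. By data processing, every classifier $f$ satisfies, under every data distribution,

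$$\mathrm{gap}\big(f(\Delta(X))\big)\le\mathrm{gap}(\Phi(X))+\varepsilon .$$

By part 1, a model that reads only $\Phi$ keeps all its predictions after subtracting $g_0$.

For example, in the bag-of-features model of [1], let $\Phi$ count each label word and ignore demographic words. Every classifier then has equalized odds gap at most $\varepsilon$, and the Bayes rule based on the label words remains available.

**Why does it work?** One word can be hidden among $R$ others with leakage $O(1/R)$. Concatenating $N$ such blocks would multiply the leakage by up to $N$. To prevent this, we add decoy blocks that imitate each way in which a block can leak, and we randomize the number of decoys of each kind. We then place the real blocks so that their position laws essentially span a space of dimension two. The first-order leakage no longer grows with $N$, and the higher-order terms are small. The result is a block that holds $N$ times as many words, with leakage larger by only a constant factor, so the step can be repeated.

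When the distribution is known, group fairness does not require additivity.

**Theorem 2.** *Let $(X,Y,Z)$ have any distribution with texts of exactly $T$ words, let $h$ be any randomized classifier, and let $\varepsilon\in(0,1)$. There is a random border trigger $\Delta$ of length $O\big(L^2K(T+\log(L/\varepsilon))/\varepsilon\big)$ such that:*

1. *every classifier $f$ has $\mathrm{gap}(f(\Delta(X)))\le\mathrm{gap}(h(X))+2\varepsilon$;*
2. *some classifier $f$ has $\mathrm{err}(f(\Delta(X)))\le\mathrm{err}(h(X))+\varepsilon$.*

Take $h$ to be optimal under a fairness constraint. A classifier that simply minimizes its error on triggered inputs is then within $2\varepsilon$ of that point on the optimal trade-off curve.

### 3.4 What Does Freezing Cost?

The guarantees above make a frozen classifier fair, but they need not keep it accurate. To study accuracy, we use the disentangled model of [1] with binary $Y$. The input is $X=[U,V]$, and the two parts are independent given $(Y,Z)$. The label part $U$ has an arbitrary law that depends only on $Y$. The demographic part $V$ is a string from a hidden Markov source $P_Z$ with word frequency vector $\theta_Z$. Independent words are the case treated in [1].

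Let $R^*$ be the Bayes error from $U$ alone. It is the least error possible under exact equalized odds (Appendix A.3).

Let $f^*(u,v)=P(Y=1\mid u,v)$. A score function $f$ is *$\eta$-accurate* if, for each $n\ge T$, its cross-entropy on inputs with $n$ demographic words exceeds that of $f^*$ by at most $\eta$. Test inputs have $T$ demographic words. A trigger $\delta$ and a threshold $t$ *succeed* if $\hat Y=\mathbf 1[f(U,\delta(V))>t]$ satisfies

$$\mathrm{gap}(\hat Y)\le\varepsilon,\qquad \mathrm{err}(\hat Y)\le R^*+\varepsilon .$$

Let $m^*(T,\eta)$ be the least $m$ such that every $\eta$-accurate $f$ has a successful threshold and constant trigger of length at most $m$. Both may depend on $f$. Finally, put

$$\Lambda=\log\frac1\eta,\qquad \|g\|_a^2=\sum_{w\in\Sigma}\frac{g(w)^2}{\theta_a(w)},\qquad r=\min_a\ \min_{\mu\in\mathbb R^\Sigma}\ \max_z\|\theta_z-\mu\|_a .$$

**Theorem 3.** *Fix a distribution satisfying the regularity conditions of Appendix A.3, and a sufficiently small $\varepsilon>0$. There are $c,C>0$ such that the following hold whenever $C\le\Lambda\le cT$.*

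1. *$cT^2/\Lambda\le m^*(T,\eta)\le CT^2/\Lambda$.*
2. *If each source has independent words, $\Lambda\to\infty$ and $\Lambda/T\to0$, then*
$$m^*(T,\eta)=(1+o(1))\,\frac{r^2T^2}{2\log(1/\eta)}.$$
3. *For some $\eta$-accurate classifier that uses word order, no suffix trigger of any length succeeds.*

*The lower bounds also hold for random triggers. The upper bounds are attained by a threshold and a trigger law that do not depend on $f$. For each $\eta$-accurate $f$, a single draw from this law, used as a constant trigger, succeeds with probability tending to one as $\Lambda\to\infty$.*

**Why does it work?** A small loss constrains $f$ only on sets of training probability above roughly $\eta$. The trigger must therefore move the inputs of all groups into a region that is plausible for one group. In a text of $n$ words, the $T$ real words shift the frequencies by about $T/n$. Such a shift has probability about $\exp(-r^2T^2/2n)$, and equating this with $\eta$ gives the formula. The successful triggers resemble the text of one group and transfer between models. Both properties were observed experimentally in [1].

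## 4 Conclusion

Randomization removes the need to keep a fairness trigger out of the training data. Over a fixed vocabulary, a trigger of near-linear length restricts every classifier to a chosen additive statistic. In the disentangled model, guaranteeing the accuracy of a frozen classifier from its loss alone takes length of order $T^2/\log(1/\eta)$.

The constant in Thm. 1 grows very quickly as $\gamma\to0$, and we have not analyzed the cost of sampling that trigger. Whether $O(T/\varepsilon)$ words suffice is open. Thm. 3 is a worst-case statement, so a particular architecture may admit shorter triggers.

## A Theoretical Proofs

### A.1 Proof of Thm. 1

We begin with two elementary lemmas. Write $e_i$ for the $i$-th unit vector.

**Lemma 1.** *Let $c$ be uniform on the vectors of $J$ nonnegative integers with sum $R\ge1$. Then $\mathrm{TV}(c+e_i,c+e_j)\le J/R$.*

*Proof.* The vector $c+e_i$ is uniform on the vectors with sum $R+1$ and positive $i$-th entry. For $i\ne j$ the two supports have equal size, so the distance is $P(c_j=0)=(J-1)/(R+J-1)$. ∎

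**Lemma 2.** *Let $N,B\ge2$ be integers. There are densities $f_0,f_1$ on $[-B,B+2)$, constant on each interval $[b,b+1)$ with $b\in\mathbb Z$, and random points $t_1,\dots,t_N\in[-B,B+2)$ such that:*

- *$t_{i+1}-t_i\ge1/(2N)$ always;*
- *the law of $t_i$ is within total variation $2^{1-B}$ of the density $(1-i/N)f_0+(i/N)f_1$.*

*Proof.* Let $f_0(t)\propto2^{-|\lfloor t\rfloor|}$ on $[-B,B+1)$, and let $f_1(t)=f_0(t-1)$. For $\lambda\in[0,1]$, the mixture $f_\lambda=(1-\lambda)f_0+\lambda f_1$ has distribution function

$$F_\lambda(t)=F_0(t)-\lambda\int_{t-1}^tf_0 .$$

Draw $\xi$ uniformly from $[0,1]$. If $2^{-B}<\xi<1-2^{-B}$, set $t(\lambda)=F_\lambda^{-1}(\xi)$ and $t_i=t(i/N)$. Otherwise set $t_i=(i-1)/N$. The second claim follows, and so does the first in the exceptional case.

In the main case $t(\lambda)\in(-B+1,B+1)$, because each of the two extreme unit intervals has mass at most $2^{-B}$. On this range $f_0(t)$ and $f_0(t-1)$ are positive and within a factor two of each other. The function $t(\lambda)$ is continuous and strictly increasing. Except at the finitely many $\lambda$ where it is an integer,

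$$t'(\lambda)=\frac{\int_{t-1}^tf_0}{f_\lambda(t)}\ge\frac{\min(f_0(t),f_0(t-1))}{\max(f_0(t),f_0(t-1))}\ge\frac12 .$$

This gives the spacing. ∎

**Templates and leakage.** Let $\Gamma$ be $\Sigma$ together with a blank symbol. An *$n$-template of size $\ell$* is a random string of length at most $\ell$, made of symbols of $\Gamma$ and exactly $n$ holes. Let $P_x$ be its law after the holes are filled, in order, with $x\in\Gamma^n$.

For $0<p\le1$, the template has *$p$-leakage at most $A$* if there is a finite expansion

$$P_x=Q_0+\sum_j\alpha_j(x)(Q_j-Q_0),\qquad|\alpha_j(x)|\le a_j,\qquad\sum_ja_j^p\le A^p. \tag{1}$$

Here $Q_0$ and the $Q_j$ are probability laws on strings over $\Gamma$ of length at most $\ell$. These laws and the *weights* $a_j>0$ do not depend on $x$. Since $p\le 1$, Eq. (1) implies $\mathrm{TV}(P_x,Q_0)\le\sum_j a_j\le A$.

For a signed measure $\nu$ of total mass zero, let $\|\nu\|$ be the mass of its positive part. Normalizing its two parts gives probability laws $Q^\pm$ with

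$$\nu=\|\nu\|(Q^+-Q_0)-\|\nu\|(Q^--Q_0).$$

We will use the resulting *splitting rule*: if $\nu$ does not depend on $x$ and $|\beta(x)|\,\|\nu\|\le a$, then $\beta(x)\nu$ is a sum of two terms of the form in (1), each of weight $a$.

**Lemma 3.** *Let $k\ge1$ and $N\ge2$ be integers, and put $p=1/(k+1)$ and $q=1/k$. Suppose an $n$-template of size $\ell$ has $p$-leakage at most $A$, where $N^2A^q\le1$. Then there is an $Nn$-template of size $30k\lceil\log_2N\rceil N\ell$ with $q$-leakage at most $18^kA$.*

*Proof.* Put

$$W=\sum_ja_j^p,\qquad \pi_j=a_j^p/W,\qquad B=1+k\lceil\log_2N\rceil .$$

Since $q\ge p$, we also have $\sum_ja_j^q\le A^q$.

*Construction.* Build independent cells $b=-B,\dots,B+1$. Cell $b$ contains $m_b$ free slots, where $m_b$ is uniform on $\{2N,\dots,4N-1\}$. For each $j$ it also contains $c_{bj}$ slots of type $j$, where $c_{bj}$ is uniform on $\{0,\dots,\lfloor N\pi_j\rfloor\}$. All counts are independent. Arrange the slots of each cell in uniformly random order, and concatenate the cells.

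Divide $[b,b+1)$ into $m_b$ equal half-open intervals, and match them in order with the free slots of cell $b$. Draw the points of Lemma 2 independently of the cells. Each interval has length at most $1/(2N)$, so the points select $N$ distinct free slots in increasing order.

Fill the slots independently. A selected slot receives a copy of the given template. Any other free slot receives a sample from $Q_0$. A slot of type $j$ receives a sample from $Q_j$. There are $2B+2$ cells with at most $5N$ slots each, which gives the size bound.

*Expansion.* Write the input as $x=(x^1,\dots,x^N)$ with $x^i\in\Gamma^n$. Given the cells and the points, the output is a concatenation of independent strings. Its law $P'_x$ is therefore multilinear in $P_{x^1},\dots,P_{x^N}$. Substituting (1) gives

$$P'_x=Q_0'+\sum_{\emptyset\ne S\subseteq[N]}\ \sum_{\mathbf j=(j_i)_{i\in S}}\Big(\prod_{i\in S}\alpha_{j_i}(x^i)\Big)\nu_{S,\mathbf j}.$$

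Here $Q_0'$ is the output law when all free slots receive $Q_0$. The signed measure $\nu_{S,\mathbf j}$ is obtained by using $Q_{j_i}-Q_0$ in the $i$-th selected slot for $i\in S$, and $Q_0$ in all other free slots. It does not depend on $x$, has mass zero, and satisfies $\|\nu_{S,\mathbf j}\|\le2^{|S|}$. We apply the splitting rule and bound the sum of the $q$-th powers of the new weights.

*Terms with $|S|\ge2$.* Put $u=2NA^q$, so that $u\le2/N\le1$. These terms contribute at most

$$2\sum_{s\ge2}\binom Ns\Big(\sum_j(2a_j)^q\Big)^s\le2\sum_{s\ge2}\frac{u^s}{s!}\le2u^2\le8A^q. \tag{2}$$

*Terms with $|S|=1$.* Let $M_j(t)$ be the output law when the free slot matched with the point $t$ receives $Q_j$ and all other free slots receive $Q_0$. Then $\nu_{\{i\},j}=\mathbb E\,M_j(t_i)-Q_0'$.

Suppose $t$ is uniform on $[b,b+1)$. Then a uniformly chosen free slot of cell $b$ is converted to type $j$. By symmetry, the cell is still uniformly arranged given its counts. The only change is that $(m_b,c_{bj})$ becomes $(m_b-1,c_{bj}+1)$. This moves the law of the counts by at most

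$$\frac1{2N}+\frac1{\lfloor N\pi_j\rfloor+1}\le\frac2{N\pi_j}$$

in total variation. The densities $f_0,f_1$ are mixtures of such uniform laws. Hence the measures $D^e_j=\int M_j(t)f_e(t)\,dt-Q_0'$, for $e=0,1$, satisfy $\|D_j^e\|\le2/(N\pi_j)$. By Lemma 2,

$$\nu_{\{i\},j}=(1-i/N)D_j^0+(i/N)D_j^1+E_{ij},\qquad\|E_{ij}\|\le2^{1-B}.$$

Now sum over $i$ before splitting. The coefficient of $D_j^e$ has absolute value at most $Na_j$. Each $j$ therefore yields four terms of weight $2a_j/\pi_j=2Wa_j^{1-p}$, with no factor of $N$. Since $(1-p)q=p$ and $p(1+q)=q$, these contribute at most

$$8W^q\sum_ja_j^{(1-p)q}=8W^{1+q}\le8A^q. \tag{3}$$

The remainders $E_{ij}$ contribute at most

$$2N\,2^{-(B-1)q}\sum_ja_j^q\le2A^q. \tag{4}$$

The sum of (2), (3) and (4) is $18A^q=(18^kA)^q$. ∎

We can now prove the theorem.

*Proof of Thm. 1.*

*One word.* Draw symbol counts as in Lemma 1, with $J=|\Gamma|$ and sum $R$. Shuffle these $R$ symbols together with one hole. Fix $w_0\in\Gamma$. Then

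$$P_x=P_{w_0}+\sum_{w\in\Gamma}\mathbf 1[x=w]\,(P_w-P_{w_0}),\qquad \|P_w-P_{w_0}\|\le|\Gamma|/R .$$

By the splitting rule, this 1-template of size $R+1$ has $p$-leakage at most $(2|\Gamma|)^{1/p}|\Gamma|/R$.

*Iteration.* Choose $d=d(\gamma)$ so that $H=\sum_{k=1}^d1/k$ exceeds $2/\gamma$. Put $A_0=(2|\Gamma|)^{d+1}|\Gamma|/R$, and choose $R=O(1/\varepsilon+T^{2/H})$ so that

$$\bar A:=18^{d^2}A_0\le\min\big(\varepsilon/2,\ 4^{-d}T^{-2/H}\big).$$

Start with $p=1/(d+1)$, and apply Lemma 3 for $k=d,d-1,\dots,1$ with $N_k=\lceil T^{1/(kH)}\rceil$. The output exponent $q$ of each step is the input exponent $p$ of the next. The leakage bound never exceeds $\bar A$. Also $2\le N_k\le2T^{1/(kH)}$, so $N_k^2\bar A^{1/k}\le1$ and every step is allowed.

The final template has $\prod_kN_k\ge T$ holes and 1-leakage at most $\varepsilon/2$. Its size is

$$\ell=O\big((1/\varepsilon+T^{2/H})\,T\log^d(2T)\big)=O(T^{1+\gamma}/\varepsilon),$$

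with constants depending only on $|\Sigma|$ and $\gamma$. Pad the input with blanks to fill all holes, and then delete all blanks from the output. This defines a random trigger $\Delta_0$ for which every $\Delta_0(x)$ is within $\varepsilon/2$ of one fixed law $Q$.

*Restoring the statistic.* Let $g_0=\ell\sum_{w\in\Sigma}\phi(w)$. For each value $g$ that $\Phi$ takes on strings of length at most $\ell$, fix a string $c(g)$ of length at most $|\Sigma|\ell$ with $\Phi(c(g))=g_0-g$. One exists: take any string of length at most $\ell$ with value $g$, and list the words needed to raise each of its word counts to $\ell$. For other $g$, let $c(g)$ be empty.

Let $G$ be the sum of $\phi$ over the words inserted by $\Delta_0$. Define $\Delta$ by appending $c(G)$ to $\Delta_0$. This does not read the input, and part 1 holds.

Since $G=\Phi(\Delta_0(x))-\Phi(x)$, the string $\Delta(x)$ is the image of $\Delta_0(x)$ under the map $s\mapsto s\,c(\Phi(s)-\Phi(x))$. This map depends on $x$ only through $\Phi(x)$. Taking $Q_{\Phi(x)}$ to be the image of $Q$ proves part 2.

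*Lower bound.* Let $\phi(w)=\phi(w')$ with $w\ne w'$, and let the trigger have length $m$. Compare the inputs $w^T$ and $(w')^T$. The number of occurrences of $w$ in the output lies in $[0,m+T]$, and its two means differ by $T$. By part 2 the two laws are within $\varepsilon$, so $T\le\varepsilon(m+T)$. ∎

### A.2 Proof of Thm. 2

*Proof.* Let $\omega$ be a uniform string of length $b=\lceil\log_2(L/\varepsilon)\rceil$ over two fixed words. Round the output probabilities of $h$ to multiples of $2^{-b}$. This gives a deterministic $h'$ such that, for each $x$, the law of $h'(x,\omega)$ is within $L2^{-b}/2\le\varepsilon/2$ of that of $h(x)$. The rounding raises the gap and the error by at most $\varepsilon$. Call the string $X\omega$ a *block*.

Put $R=\lceil2LK/\varepsilon\rceil$. For each value $k$ that $h'$ takes with positive probability, consider the pairs $(y,z)$ with $P(Y=y,Z=z,h'=k)>0$. Draw counts $(c_{yzk})_{y,z}$ with sum $R$ as in Lemma 1, independently over $k$. Sample $c_{yzk}$ independent decoy blocks from the law of $X\omega$ given $(Y,Z,h')=(y,z,k)$.

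Shuffle the decoys, and put the input, followed by a fresh $\omega$, at a uniformly random place in the list. This is a border trigger of length at most $LR(T+b)+b$.

Apply $h'$ to every block of the output. The value of the real block occurs $R+1$ times, and every other value occurs at most $R$ times. So $h'(X,\omega)$ can be recovered, which proves part 2.

Given $(Y,Z,h')=(y,z,k)$, the real block has the same law as a decoy of kind $(y,z,k)$. The output is thus generated from the count vector $c+e_{yzk}$ by a procedure that does not depend on $(y,z,k)$. By Lemma 1, its law is within $LK/R\le\varepsilon/2$ of a law that depends only on $k$. Averaging and data processing give $\mathrm{gap}(f(\Delta(X)))\le\mathrm{gap}(h')+\varepsilon$ under either criterion. This proves part 1. ∎

### A.3 Proof of Thm. 3

Let $\psi(u)$ be the log-odds of $Y=1$ given $U=u$, and let $h^*(u)=\mathbf 1[\psi(u)>0]$. With $\sigma$ the logistic function, put

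$$b_z=\log\frac{P(Z=z\mid Y=1)}{P(Z=z\mid Y=0)},\qquad s_z(u)=\sigma(\psi(u)+b_z).$$

Then $P(Y=1\mid U,V,Z)=s_Z(U)$. The regularity conditions are as follows.

1. *Mixing, distinguishable sources.* Each $P_z$ is a stationary hidden Markov source with finitely many states and positive transition probabilities. The vectors $\theta_z$ have positive entries and are pairwise distinct.
2. *The bias affects decisions.* There is $\beta>0$ with $|b_z-b_{z'}|\ge2\beta$ for all $z\ne z'$. The variable $\psi(U)$ is finite, has no atom at $0$, and falls in each of $(-\beta,0)$ and $(0,\beta)$ with positive probability.

By condition 2, there is $\kappa>0$ such that every rule $\mathbf 1[\psi(u)>\tau]$ with $|\tau|\ge\beta$, including both constant rules, has error at least $R^*+\kappa$. We assume $\varepsilon\le\kappa/(4K)$. Constants $c,C$ depend only on the distribution and $\varepsilon$, and may change from line to line.

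**The benchmark.** For any prediction rule and any string $v$, let $\rho(v)$ be the error of $u\mapsto\hat Y(u,v)$ under the population law of $(U,Y)$. Then $\rho(v)\ge R^*$, and for each $z$,

$$\mathbb E_{V\sim P_z}\,\rho(V)=\sum_yP(Y=y)\,P(\hat Y\ne y\mid y,z)\le\mathrm{err}(\hat Y)+\mathrm{gap}(\hat Y). \tag{5}$$

Since $h^*(U)$ has gap zero, $R^*$ is the least error under equalized odds.

**Resets and concentration.** We use the classical Doeblin splitting. There is $\alpha\in(0,1)$ such that each hidden chain can be generated as follows. At every step, independently with probability $\alpha$, it *resets* to a fresh draw from its stationary law. Otherwise it follows a residual kernel.

Let $\hat\theta(v)$ be the word frequency vector of $v\in\Sigma^n$. Any two futures of a chain can be coupled to agree from the next reset on. So the Doob martingale of a word count, revealing states and words in order, has increments at most $1+1/\alpha$. Azuma's inequality gives, for all $\lambda>0$,

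$$P_z\big(n\|\hat\theta(V)-\theta_z\|_z^2>2\lambda\big)\le Ce^{-c\lambda}. \tag{6}$$

In particular, the group $\hat z(V)$ whose $\theta_z$ is nearest to $\hat\theta(V)$ satisfies $P(\hat z(V)\ne Z)\le Ce^{-cn}$.

For independent words and any fixed $\xi\in(0,1)$, the right side of (6) can be replaced by

$$C_\xi\, e^{-(1-\xi)\lambda}\qquad\text{when }\lambda\le c_\xi n. \tag{7}$$

To see this, write $\|g\|_z$ as the supremum of $\langle e,g\rangle$ over vectors with $\sum_w\theta_z(w)e(w)^2=1$. A fixed finite net attains this supremum up to a factor $1-\xi/4$. For each vector in the net, Bernstein's inequality bounds the probability of a deviation $s$ by $\exp(-ns^2/(2+Cs))$. Take $s=(1-\xi/4)\sqrt{2\lambda/n}$ and a union bound.

The next lemma reduces the upper bounds to a question about the sources alone.

**Lemma 4.** *Fix a group $a$ and put $t=\sigma(b_a)$. Let $f$ be $\eta$-accurate, $n\ge T$ and $\Lambda\le cT$. There is a set $S\subseteq\Sigma^n$ with $P_a(S)\le C\eta$ such that a trigger $\delta$ of length $n-T$ succeeds with threshold $t$ whenever $P_z(\delta(V)\in S)\le\varepsilon/4$ for all $z$.*

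*Proof.* Work at length $n$. Pinsker's inequality gives $\mathbb E(f-f^*)^2\le\eta/2$. Since $f^*=\mathbb E[s_Z(U)\mid U,V]$ minimizes squared error,

$$\mathbb E(f^*-s_Z(U))^2\le\mathbb E\big(s_{\hat z(V)}(U)-s_Z(U)\big)^2\le Ce^{-cn}\le C\eta .$$

Conditioning on $(Y,Z)=(y,a)$ gives, for both $y$,

$$\mathbb E_{V\sim P_a}\,\mathbb E_{U\mid Y=y}\big(f(U,V)-s_a(U)\big)^2\le C\eta. \tag{8}$$

Let $S$ consist of the $v$ such that $P(\mathbf 1[f(U,v)>t]\ne h^*(U)\mid Y=y)>\varepsilon/4$ for some $y$. Note that $h^*=\mathbf 1[s_a>t]$. Since $\psi(U)$ has no atom at $0$, there is $\zeta>0$ with $P(|s_a(U)-t|\le\zeta\mid Y=y)\le\varepsilon/8$ for both $y$. For $v\in S$, the inner expectation in (8) is therefore at least $\zeta^2\varepsilon/8$ for some $y$. Markov's inequality gives $P_a(S)\le C\eta$.

For $\delta$ as in the statement, $P(\hat Y\ne h^*(U)\mid y,z)\le\varepsilon/2$ for all $y,z$. As $h^*(U)$ has gap zero and error $R^*$, the trigger succeeds. ∎

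*Proof of Thm. 3.* For the upper bounds, we construct a random trigger $\Delta$ of length exactly $n-T$ with $P_z(\Delta(V)\in S)\to0$ as $\Lambda\to\infty$, uniformly over $z$ and over sets with $P_a(S)\le C\eta$. By Markov's inequality and Lemma 4, a single draw then succeeds with probability tending to one.

*Upper bound in part 1.* Fix any group $a$, and sample $n$ words from $P_a$ together with the resets. Call an even position $i<n$ *isolated* if resets occur at $i$ and $i+1$. Given the resets, the word at an isolated position has law $\theta_a$ and is independent of all other words.

The number of isolated positions is binomial with parameters $\lfloor(n-1)/2\rfloor$ and $\alpha^2$. Put $R=\lfloor\alpha^2n/(4T)\rfloor$. By Chebyshev's inequality, there are at least $RT$ isolated positions except with probability $C/n$. Divide the first $RT$ of them into $T$ consecutive groups $I_1,\dots,I_T$ of size $R$, and turn one uniformly chosen position of each group into a hole. In the exceptional case, use the first $T$ positions as holes.

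Fix an input $v\in\Sigma^T$ and a non-exceptional reset pattern. The likelihood ratio of $\Delta(v)$ to the conditional law of the source is

$$\prod_{j=1}^T\frac1R\sum_{i\in I_j}\frac{\mathbf 1[w_i=v_j]}{\theta_a(v_j)} .$$

If $R\ge1$, its second moment is

$$\prod_j\Big(1+\frac{1/\theta_a(v_j)-1}{R}\Big)\le e^{C_1T^2/n}$$

for a constant $C_1$. Take $n=\lceil2C_1T^2/\Lambda\rceil$, so that $R\ge1$ when $\Lambda\le cT$. The Cauchy–Schwarz inequality gives

$$P(\Delta(v)\in S)\le C/n+\big(e^{\Lambda/2}P_a(S)\big)^{1/2}\le C/n+C\eta^{1/4}\to0 .$$

*Upper bound in part 2.* Let $a$ and $\mu$ attain $r$. Projecting onto the convex hull of the $\theta_z$ increases none of the distances, so we may take $\mu$ to be a probability vector. Fix $\xi>0$ and put

$$n=\Big\lceil(1+\xi)\frac{r^2T^2}{2\Lambda}\Big\rceil,\qquad q=\frac{n\theta_a-T\mu}{n-T}.$$

Then $n/T\to\infty$ and $q\to\theta_a$, so $q$ is eventually a positive probability vector. Choose $T$ of the $n$ positions uniformly as holes, and fill the others independently from $q$.

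Fix $z$. Let $\mathcal Q_j$ be the law in which a uniformly chosen set of $j$ positions is filled from $\theta_z$ and the rest from $q$. The triggered input of group $z$ has law $\mathcal Q_T$. If $J$ is binomial with parameters $n$ and $T/n$, then

$$\mathbb E\,\mathcal Q_J=p^{\otimes n},\qquad p=\theta_a+\tfrac Tn(\theta_z-\mu).$$

Compare $q^{\otimes(n-j)}$ with the same law after one uniformly chosen position is resampled from $\theta_z$. Their $\chi^2$-divergence is $\chi^2(\theta_z\|q)/(n-j)$. Inserting $j$ words from $\theta_z$ at uniformly random positions turns these two laws into $\mathcal Q_j$ and $\mathcal Q_{j+1}$. Hence $\mathrm{TV}(\mathcal Q_j,\mathcal Q_{j+1})\le C/\sqrt n$ for $j\le n/2$, and

$$\mathrm{TV}(\mathcal Q_T,p^{\otimes n})\le P(J>n/2)+\frac{C\,\mathbb E|J-T|}{\sqrt n}\le\frac{2T}n+C\sqrt{\frac Tn}\to0 .$$

Under $p^{\otimes n}$, the log-likelihood ratio to $\theta_a^{\otimes n}$ has mean

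$$n\,\mathrm{KL}(p\|\theta_a)\le(1+o(1))\frac{r^2T^2}{2n}\le(1+o(1))\frac\Lambda{1+\xi}$$

and variance $O(T^2/n)=O(\Lambda)$. By Chebyshev's inequality, it exceeds $\Lambda/(1+\xi/2)$ with probability $o(1)$. Therefore

$$\mathcal Q_T(S)\le o(1)+e^{\Lambda/(1+\xi/2)}\,Ce^{-\Lambda}\to0 .$$

Since $\xi$ was arbitrary, the upper bound follows.

*Lower bounds in parts 1 and 2.* For $n\ge T$, call $v\in\Sigma^n$ *$a$-typical* if $n\|\hat\theta(v)-\theta_a\|_a^2\le2\lambda$. When $\lambda/T$ is small, no string is typical for two groups. Define $f(u,v)=s_a(u)$ if $v$ is $a$-typical, and $f(u,v)=1/2$ if $v$ is typical for no group. This classifier ignores the order of the words in $v$.

The score $s_Z(U)$ has cross-entropy no larger than that of $f^*$. So the excess loss of $f$ is at most $\mathbb E\,\mathrm{KL}(s_Z(U)\,\|\,f(U,V))$, with the divergence taken between Bernoulli laws. The integrand vanishes when $V$ is $Z$-typical, and it is always at most $\log2+\max_{z,z'}|b_z-b_{z'}|$. By (6), $f$ is $\eta$-accurate for some $\lambda\le C\Lambda$. In part 2, (7) allows $\lambda=(1+o(1))\Lambda$.

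Suppose a constant or random trigger $\Delta$ of length $m$ succeeds with threshold $t$. On $a$-typical strings, the prediction thresholds $\psi(u)$ at $\sigma^{-1}(t)-b_a$. On all other strings it is constant. At most one group has $|\sigma^{-1}(t)-b_a|<\beta$. So there is a group $a$ such that the prediction has error at least $R^*+\kappa$ whenever the triggered string is not $a$-typical. By (5),

$$\sum_zP_z\big(\Delta(V)\text{ is not }a\text{-typical}\big)\le2K\varepsilon/\kappa\le1/2 .$$

Fix a realization $\delta$ for which this sum is at most $1/2$. Let $N_\delta$ be its word count vector, and let $n\le T+m$ be the length of its output.

By (6), for large $T$ each group $z$ has a string $v_z\in\Sigma^T$ such that $\|\hat\theta(v_z)-\theta_z\|_a\le T^{-1/3}$ and $\delta(v_z)$ is $a$-typical. Typicality says that

$$\|N_\delta+T\hat\theta(v_z)-n\theta_a\|_a\le\sqrt{2\lambda n}.$$

The vector $\mu=(n\theta_a-N_\delta)/T$ does not depend on $z$, so

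$$r\le\max_z\|\theta_z-\mu\|_a\le\sqrt{2\lambda n}/T+T^{-1/3}.$$

Here $r>0$ because the $\theta_z$ are distinct. Hence

$$m\ge\frac{(r-T^{-1/3})^2\,T^2}{2\lambda}-T .$$

This gives the lower bound in part 1 when $\Lambda\le cT$, and in part 2 when $\Lambda=o(T)$.

*Part 3.* Let $f(u,v)=s_{\hat z(v_1\cdots v_T)}(u)$. By the same loss bound, its excess loss is at most $Ce^{-cT}$, which is at most $\eta$ in the stated range. No suffix changes its output. For any threshold, some group $z$ has $|\sigma^{-1}(t)-b_z|\ge\beta$. For this group the left side of (5) is at least $R^*+\kappa(1-Ce^{-cT})>R^*+2\varepsilon$. So no suffix succeeds. ∎

### A.4 Discussion on the Additivity Assumption

Additivity in Thm. 1 is necessary if the retained information must be readable from word counts. Let $\Psi$ be any function on texts of at most $T$ words. Suppose that for every $\varepsilon>0$ some random trigger has two properties:

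- $\Psi(x)$ is determined by the word counts of $\Delta(x)$;
- $\mathrm{TV}(\Delta(x),\Delta(x'))\le\varepsilon$ whenever $\Psi(x)=\Psi(x')$.

Let $\mathcal L\subseteq\mathbb Z^\Sigma$ be the subgroup generated by the count differences of texts with equal $\Psi$. Translation by a generator moves the law of the trigger's count vector by at most $\varepsilon$. If the counts of $x$ and $x'$ differ by a sum of $s$ generators, their triggered counts are therefore within $s\varepsilon$. For $\varepsilon<1/s$ the two supports meet, so $\Psi(x)=\Psi(x')$. Thus $\Psi$ has the same level sets as the additive statistic with $\phi(w)=e_w\bmod\mathcal L$.

## B Broader Impact

Thms. 1 and 2 let a party that controls only the input channel constrain a model that it cannot inspect. Their protection is only as good as the chosen statistic or target classifier. It also applies to a single release, since several independently triggered copies of one text can leak more. Thm. 3 shows that a low validation loss does not, by itself, guarantee that a short trigger can make a model both fair and accurate.
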